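# Dominating the Path Covering Bound in Polynomial Time for the Anchor-Robust Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** project scheduling, anchored decisions, mixed-integer programming, cutting planes, separation.

## 1 Introduction

A project is usually planned before the durations of its jobs are known, and some starting times are expensive to revise afterwards. The Anchor-Robust Project Scheduling Problem (AnchRob) of (Bendotti *et al.* 2023) asks for a schedule meeting a deadline, together with a maximum-weight set of jobs whose starting times can be kept under every disruption of a given uncertainty set. It is NP-hard, so exact methods depend on good linear programming bounds.

Two formulations are given in (Pass-Lanneau *et al.*). The compact formulation $\mathcal F_{zh}$ is studied further in (Bendotti *et al.* 2021), and to our knowledge it is the strongest compact formulation published for general uncertainty sets. The formulation $\mathcal F_h$ consists of exponentially many path covering inequalities (PathCov). Neither bound dominates the other, so one would like to use both. However, separating (PathCov) is weakly NP-hard, and the exact algorithm of (Pass-Lanneau *et al.*) is pseudo-polynomial. Their Branch-and-Cut therefore separates these inequalities at integer points only.

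**Contributions.** We show that a bound at least as strong as the two formulations combined can be computed in polynomial time. As in the work above, the uncertainty set is described only through its worst-case path lengths, which are part of the input. All data are rational and encoded in binary.

- Given a fractional point, a polynomial-time algorithm either finds a violated valid inequality or certifies that all (PathCov) inequalities hold exactly (Theorem 1). The inequality found may lie outside (PathCov), so this does not contradict NP-hardness.
- For given anchoring weights, one can compute in polynomial time at most $n+1$ valid inequalities, where $n$ is the number of jobs, whose addition to $\mathcal F_{zh}$ gives a bound at least as strong as adding all of (PathCov) (Theorem 2).
- Both results hold for a larger family of path inequalities with polynomially bounded coefficients. With this family the new formulation is exact on instances where the combination of $\mathcal F_{zh}$ and $\mathcal F_h$ underestimates the non-anchored weight by a factor $\Omega(n)$ (Theorem 3).

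The inequalities selected in Theorem 2 depend on the weights. The running times have high degree, and we make no computational claim.

Rounding, as in (Hassin 1992), separates (PathCov) up to an error $\varepsilon$ in time polynomial in $1/\varepsilon$. Our concern is to remove this error. The closest results deal with a single knapsack constraint, which is a special case of (AnchRob). There, cover separation is NP-hard (Klabjan *et al.* 1998), approximate separation is studied in (Bienstock *et al.* 2022), and relaxations of quasi-polynomial size imply all cover inequalities (Bazzi *et al.* 2018), (Fiorini *et al.* 2021). Avoiding a hard separation problem by enlarging the family is familiar from clique inequalities (Grötschel *et al.* 1988). Running the ellipsoid method with a partial separation routine follows (Carr *et al.* 2000). The new ingredients are the inequalities of Section 3.2 and the refinement procedure of Section 4.2.

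## 2 The Anchor-Robust Project Scheduling Problem

Let $J=\{1,\dots,n\}$ be the set of jobs. Let $G$ be an acyclic precedence graph on $\bar J=J\cup\{s,t\}$ in which every job lies on an $s$–$t$ path. For distinct vertices, write $i\prec j$ if $G$ has an $i$–$j$ path. Given processing times $p\in\mathbb R_+^J$, and $p_s=0$, the graph $G(p)$ assigns length $p_i$ to each arc $(i,j)$. A schedule of $G(p)$ is a vector $x\in\mathbb R_+^{\bar J}$ with $x_j-x_i\ge p_i$ on all arcs.

An instance also has a deadline $M$, a nonempty uncertainty set $\Delta\subseteq\mathbb R_+^J$ and weights $a\in\mathbb R_+^J$. A set $H\subseteq J$ is *anchored* if $G(p)$ has a schedule $x$ with $x_t\le M$ such that, for each $\delta\in\Delta$, some schedule of $G(p+\delta)$ agrees with $x$ on $H$. (AnchRob) is to find an anchored set of maximum weight.

For $i\prec j$, let $L_0(i,j)$ be the longest path length from $i$ to $j$ in $G(p)$. Let $L_\Delta(i,j)$ be the maximum of this length in $G(p+\delta)$ over $\delta\in\Delta$, and put $D(i,j)=L_\Delta(i,j)-L_0(i,j)\ge0$. Throughout, $p$, $M$, $a$ and the values $L_\Delta(i,j)$ are given rational numbers. We assume $L_0(s,t)\le M$, since otherwise the instance is infeasible.

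**Proposition 1.** (Pass-Lanneau *et al.*, Theorem 1), (Bendotti *et al.* 2021, Proposition 2) *A vector $h$ is the incidence vector of an anchored set if and only if some pair $(z,h)$ is feasible for*

$$
(\mathcal F_{zh})\qquad
\begin{array}{lll}
\max & a\cdot h\\
\text{s.t.} & z_j-z_i\ge L_0(i,j)+D(i,j)h_j & \forall j\in J,\ i\prec j\\
& z_t-z_i\ge L_0(i,t) & \forall i\in J\\
& z_t\le M,\quad z\in\mathbb R_+^{\bar J},\quad h\in\{0,1\}^J.
\end{array}
$$

An inequality in $h$ is *valid* if all these incidence vectors satisfy it. We write $\mathrm{LP}(\mathcal F)$ for the optimal value of the linear relaxation of $\mathcal F$.

Let $\mathscr P$ be the set of paths $P=(s=j_0\prec j_1\prec\dots\prec j_m\prec t)$ with $m\ge1$, and let $V(P)=\{j_1,\dots,j_m\}$. Summing the constraints of $\mathcal F_{zh}$ along $P$ gives the valid inequality

$$
\sum_{k=1}^m\big(L_0(j_{k-1},j_k)+D(j_{k-1},j_k)h_{j_k}\big)+L_0(j_m,t)\le M. \tag{1}
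$$

Formulation $\mathcal F_h$ maximizes $a\cdot h$ over $h\in\{0,1\}^J$ subject to

$$
\sum_{j\in V(P)}(1-h_j)\ge1\qquad\forall P\in\mathscr P \text{ with }\sum_{k=1}^mL_\Delta(j_{k-1},j_k)+L_0(j_m,t)>M. \tag{PathCov}
$$

## 3 Two families of valid inequalities

### 3.1 Path rounding inequalities

The first family comes from classical rounding and coefficient reduction applied to (1). For an integer $\kappa\ge1$, a real $\theta\ge0$ and $\beta\in\{0,\dots,\kappa\}$, set

$$
\ell(i,j,\beta)=
\begin{cases}
L_0(i,j)+\min\{D(i,j),\theta\beta\}&\text{if }\beta<\kappa,\\
L_0(i,j)+D(i,j)&\text{if }\beta=\kappa.
\end{cases}
$$

**Proposition 2.** *Let $P\in\mathscr P$, and let $b\in\{0,\dots,\kappa\}^J$ vanish outside $V(P)$. If*

$$
\sum_{k=1}^m\ell(j_{k-1},j_k,b_{j_k})+L_0(j_m,t)>M+(\kappa-1)\theta, \tag{2}
$$

*then the following inequality is valid:*

$$
\sum_{j\in J}b_j(1-h_j)\ge\kappa. \tag{PathRound}
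$$

*Proof.* Let $h$ be the incidence vector of an anchored set. The inequality holds if $h_j=0$ for some $j$ with $b_j=\kappa$. Otherwise every arc $(i,j)$ of $P$ with $j\ne t$ satisfies
$$\ell(i,j,b_j)\le L_0(i,j)+D(i,j)h_j+\theta b_j(1-h_j).$$
Summing and using (1) and (2) gives $(\kappa-1)\theta<\theta\sum_jb_j(1-h_j)$. Hence $\theta>0$, and the integer $\sum_jb_j(1-h_j)$ exceeds $\kappa-1$. ∎

We call $\kappa$ the *order* of the inequality. Taking $\kappa=1$ and $b=1$ on $V(P)$ gives (PathCov).

From now on, $K\ge1$ is a given integer. *Polynomial time* means polynomial in $K$ and in the binary size of the input, so one may take $K=n$, for example.

Put $d=n+1$ and $\hat h=(1-h_1,\dots,1-h_n,-1)\in\mathbb R^d$. Let $U$ be the set of vectors $\hat h$ associated with anchored sets. Let $\mathcal G$ be the set of vectors $g=(b,\kappa)$ of (PathRound) inequalities of order at most $K$. The slack of $g$ at $h$ is $g\cdot\hat h$. Thus

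$$
U\subseteq\{0,\pm1\}^d,\qquad \mathcal G\subseteq\{0,\dots,K\}^d\setminus\{0\},\qquad g\cdot u\in\mathbb Z_{\ge0}\quad\forall g\in\mathcal G,\ u\in U. \tag{3}
$$

A *cut* for $y\in\mathbb Q^d$ is a vector $\gamma\in\mathbb Q^d$ with $\gamma\cdot y<0$ and $\gamma\cdot u\ge0$ for all $u\in U$. When $y=\hat h$, it defines a valid inequality violated by $h$.

### 3.2 Scaling inequalities

The second family compares slacks of different magnitudes. It combines members of $\mathcal G$ with coefficients that may be negative.

**Proposition 3.** *Let $S\subseteq\mathcal G$ and $\tau>0$. For $g\in S$, let $\tau_g\ge\tau$ and $\mu_g\in\mathbb R$, with $\mu_g\ge0$ whenever $\tau_g>\tau$. Put $\rho=\sum_{g\in S}\mu_g g$. Then*

$$
\sum_{g\in S}\big(\|\rho\|_1-\mu_g\big)\frac{g\cdot u}{\tau_g}\ge0\qquad\forall u\in U. \tag{Scal}
$$

*Proof.* Fix $u\in U$. We may assume $g\cdot u\ne0$ for some $g\in S$. Let $\sigma$ be the least $\tau_g$ among these $g$. For every $g\in S$,
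$$\mu_g\frac{g\cdot u}{\tau_g}\le\mu_g\frac{g\cdot u}{\sigma}.$$
Indeed, equality holds if $g\cdot u=0$ or $\tau_g=\sigma$. Otherwise $\tau_g>\sigma\ge\tau$, so $\mu_g\ge0$. Summing gives
$$
\sum_{g\in S}\mu_g\frac{g\cdot u}{\tau_g}\le\frac{\rho\cdot u}{\sigma}\le\frac{\|\rho\|_1}{\sigma}\le\|\rho\|_1\sum_{g\in S}\frac{g\cdot u}{\tau_g}.
$$
The last step uses (3): all slacks are nonnegative, and the slack defining $\sigma$ is at least $1$. ∎

The size of our cuts will depend on the point being separated. The next lemma removes this dependence.

**Lemma 1.** *From a cut $\gamma$ for $y$, one can compute in polynomial time an integer cut for $y$ whose entries have $O(n^3)$ bits.*

*Proof.* Let $N=d+1$. The decomposition algorithm of (Frank and Tardos 1987, Section 3) finds in polynomial time nonzero integer vectors $v_1,\dots,v_m$, with $m\le d$, and positive rationals $\lambda_i$ such that
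$$
\gamma=\sum_{i=1}^m\lambda_iv_i,\qquad \|v_i\|_\infty\le2^{d^2+d}N^d,\qquad \frac{\lambda_i}{\lambda_{i-1}}\le\frac1{N\|v_i\|_\infty}\quad(i\ge2).
$$
Set $\nu_1=1$, $\nu_i=\nu_{i-1}/(N\|v_i\|_\infty)$ and $\gamma_k=\sum_{i\le k}\nu_iv_i$. The ratios $\lambda_i/\nu_i$ are positive and nonincreasing, so $\gamma$ is a nonnegative combination of the $\gamma_k$. Hence $\gamma_k\cdot y<0$ for some $k$.

Let $u\in U$. If $v_i\cdot u=0$ for all $i\le k$, then $\gamma_k\cdot u=0$. Otherwise let $i\le k$ be the first index with $v_i\cdot u\ne0$. Since $\|u\|_1\le d$,
$$
\sum_{l>i}\lambda_l|v_l\cdot u|\le d\lambda_i\sum_{l=i+1}^mN^{i-l}<\lambda_i\le\lambda_i|v_i\cdot u|.
$$
So $\gamma\cdot u$ has the sign of $v_i\cdot u$, which must be positive. The same estimate with $\nu$ in place of $\lambda$ gives $\gamma_k\cdot u>0$. Thus $\gamma_k/\nu_k$ is a cut, and its entries are integers with $O(d^3)$ bits. ∎

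## 4 Algorithmic framework

### 4.1 A dynamic programming subroutine

We can search $\mathcal G$ under two equations with small coefficients and one disequation with arbitrary coefficients.

**Lemma 2.** *Let $w,w'\in\mathbb Z^d$ and $\alpha,\alpha'\in\mathbb Z$ be given in unary, and $f\in\mathbb Q^d$ in binary. In polynomial time one can find $g\in\mathcal G$ with $w\cdot g=\alpha$ and $w'\cdot g=\alpha'$, or decide that none exists. The same holds with the additional requirement $f\cdot g\ne0$.*

*Proof.* For fixed $P$, $b$ and $\kappa$, the left side of (2) minus its right side is piecewise linear in $\theta$, and nonincreasing for large $\theta$. Its maximum is attained at $0$ or at a breakpoint $D(i,j)/\beta$ with $1\le\beta\le K$. We can therefore enumerate polynomially many pairs $(\kappa,\theta)$. Fix one.

Build an acyclic multigraph whose nodes are the triples $(j,e,e')$ reachable from the start node $(s,\kappa w_d,\kappa w'_d)$ by the following arcs.

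- For $j\in J$, $i\prec j$ and $\beta\in\{0,\dots,\kappa\}$, an arc goes from $(i,e,e')$ to $(j,e+\beta w_j,e'+\beta w'_j)$. It has *length* $\ell(i,j,\beta)$ and *value* $\beta f_j$.
- For $i\in J$, an arc goes from $(i,e,e')$ to $(t,e,e')$. It has length $L_0(i,t)$ and value $0$.

This graph has polynomial size. We seek a path from the start to $(t,\alpha,\alpha')$ of length greater than $M+(\kappa-1)\theta$. A longest path computation proves the first claim.

For the second claim, the total value must also differ from $-\kappa f_d$. Process the nodes in topological order and store at most two paths at each, beginning with the empty path at the start. The candidates at a node are the one-arc extensions of the paths stored at its predecessors. Store a longest candidate. Also store a longest candidate among those whose value differs from that of the first, if there is one.

We prove the following by induction. For every path $R$ from the start to a node, and every number $\varphi$ different from the value of $R$, some path stored at that node is at least as long as $R$ and has value different from $\varphi$.

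Apply the induction hypothesis to $R$ without its last arc, and to $\varphi$ minus the value of that arc. This gives a candidate with both properties. If the first stored path has value different from $\varphi$, it has both properties too. Otherwise the second one does.

It thus suffices to inspect the paths stored at $(t,\alpha,\alpha')$. ∎

### 4.2 Separation in polynomial time

**Theorem 1.** *Given a rational point $h\in[0,1]^J$, an algorithm running in time polynomial in $K$ and the input size does one of the following.*

1. *It returns a valid inequality violated by $h$, with integer coefficients of $O(n^3)$ bits.*
2. *It asserts correctly that $h$ satisfies every (PathRound) inequality of order at most $K$, and in particular every (PathCov) inequality.*

Write $y=\hat h$. The plan is to describe the inequalities of smaller and smaller slack at $y$ by a vector whose entries stay small, so that Lemma 2 remains applicable. When this fails, an inequality (Scal) is violated.

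Let $B=[-(d+1),d+1]^d$. For $c\in B$ define
$$\mathrm{Low}(c)=\{g\in\mathcal G:\ \lfloor8Kd\,c\rfloor\cdot g\le Kd\},$$
where the floor is taken entrywise. Every $g\in\mathcal G$ is nonnegative and has $0<\|g\|_1\le Kd$, so

$$
c\cdot g\le\tfrac18\ \Longrightarrow\ g\in\mathrm{Low}(c)\ \Longrightarrow\ c\cdot g<\tfrac14. \tag{4}
$$

Call $c\in B$ a *$\tau$-filter* if, for every $g\in\mathcal G$,

$$
g\cdot y\le\tau/2\ \Longrightarrow\ g\in\mathrm{Low}(c)\ \Longrightarrow\ g\cdot y\le\tau. \tag{5}
$$

**Lemma 3.** *Given a rational $\tau>0$ and a rational $\tau$-filter $c$, one can find in polynomial time either a cut for $y$ or a $(\tau/4)$-filter.*

*Proof.* For $g\in\mathcal G$, put $\tau_g=\max\{\tau,g\cdot y\}$ and $r_g=(g\cdot y)/\tau_g\le1$. For $S\subseteq\mathcal G$, let $R(S)$ be the set of points $c'\in B$ such that, for all $g\in S$,
$$
c'\cdot g=r_g\ \text{ if }\tau_g=\tau,\qquad c'\cdot g\ge r_g\ \text{ if }\tau_g>\tau.
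$$
Start with $S=\emptyset$ and run the following procedure.

1. If $R(S)$ is empty, stop. Otherwise let $c'$ be its point of least Euclidean norm.
2. If some $g\in\mathrm{Low}(c)$ has $(c'-y/\tau)\cdot g\ne0$, add it to $S$ and go to Step 1.
3. If some $g$ lies in $\mathrm{Low}(c')\setminus\mathrm{Low}(c)$, add it to $S$ and go to Step 1.
4. Return $c'$.

*Number of iterations.* A vector $g$ added in Step 2 has $\tau_g=\tau$ by (5). All later points $c'$ therefore satisfy $(c'-y/\tau)\cdot g=0$. So the vectors added in Step 2 are linearly independent, and there are at most $d$ of them.

For Step 3 we use the margin argument of cutting-plane methods in learning, as in (Tsochantaridis *et al.* 2005). Let $c'$ and $c''$ be consecutive points computed in Step 1. Since $c'$ has least norm in a convex set containing $c''$,
$$\|c''\|_2^2\ge\|c'\|_2^2+\|c''-c'\|_2^2.$$
Suppose $g$ was added between them in Step 3. Then $c'\cdot g<1/4$ by (4). Also $g\cdot y>\tau/2$ by (5), so $c''\cdot g\ge r_g>1/2$. As $\|g\|_2^2\le K^2d$, the squared norm increases by at least $1/(16K^2d)$. It never exceeds $d(d+1)^2$, so Step 3 adds $O(K^2d^4)$ vectors.

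*Cost of an iteration.* Step 1 is a convex quadratic program with data of polynomial size. It can be solved exactly in polynomial time (Kozlov *et al.* 1980). Steps 2 and 3 use Lemma 2 with $w=\lfloor8Kd\,c\rfloor$ and $w'=\lfloor8Kd\,c'\rfloor$. These vectors have polynomially bounded entries, so all possible values of $w\cdot g$ and $w'\cdot g$ can be enumerated.

*The procedure ends in Step 4.* Then $\mathrm{Low}(c')\subseteq\mathrm{Low}(c)$, and $c'\cdot g=(g\cdot y)/\tau$ on $\mathrm{Low}(c)$. If $g\cdot y\le\tau/8$, then $g\in\mathrm{Low}(c)$, so $c'\cdot g\le1/8$ and $g\in\mathrm{Low}(c')$. If $g\in\mathrm{Low}(c')$, then $g\cdot y=\tau\,c'\cdot g<\tau/4$. Thus $c'$ is a $(\tau/4)$-filter.

*The procedure ends in Step 1.* Delete members of $S$ until it is minimal with $R(S)=\emptyset$. By Helly's theorem, $|S|\le d+1$. By Farkas' lemma there are multipliers $\mu_g$, nonnegative when $\tau_g>\tau$, such that $\rho=\sum_{g\in S}\mu_gg$ satisfies
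$$\sum_{g\in S}\mu_gr_g>\max_{c'\in B}\rho\cdot c'=(d+1)\|\rho\|_1.$$
Linear programming finds them in polynomial time. Since $r_g\le1$, the left side of (Scal), evaluated at $y$, is
$$\sum_{g\in S}(\|\rho\|_1-\mu_g)r_g\le(d+1)\|\rho\|_1-\sum_{g\in S}\mu_gr_g<0.$$
By Proposition 3, this gives a cut for $y$. ∎

*Proof of Theorem 1.* By (4), $y$ itself is a $(1/4)$-filter. Let $q$ be the least common denominator of the entries of $y$. Apply Lemma 3 repeatedly, until it returns a cut or a $\tau$-filter $c$ with $\tau<1/q$. This takes $O(1+\log q)$ applications. Each one uses the previous filter only through its rounded vector, so encoding lengths remain polynomial.

Suppose that no cut has been returned. Every slack $g\cdot y$ is a multiple of $1/q$, so (5) gives
$$\mathrm{Low}(c)=\{g\in\mathcal G:\ g\cdot y\le0\}.$$
Use Lemma 2 to search for $g\in\mathrm{Low}(c)$ with $g\cdot y\ne0$. If there is none, then $h$ satisfies all inequalities of $\mathcal G$. Otherwise $g$ is a cut.

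Whenever a cut is found, Lemma 1 converts it to one of the stated size. ∎

The inequalities returned are valid for the whole problem, so they can be generated at any node of a Branch-and-Cut tree.

### 4.3 A compact MIP formulation

Let $V_K$ be the optimal value of the linear relaxation of $\mathcal F_{zh}$ together with all (PathRound) inequalities of order at most $K$.

**Theorem 2.** *Given an instance of (AnchRob), including its weights $a$ and the values $L_\Delta(i,j)$, one can compute in time polynomial in $K$ and the input size a valid formulation $\mathcal F^K$ such that*
$$\mathrm{LP}(\mathcal F^K)\le V_K\le\mathrm{LP}\big(\mathcal F_{zh}+\text{(PathCov)}\big)\le\min\{\mathrm{LP}(\mathcal F_{zh}),\mathrm{LP}(\mathcal F_h)\}.$$
*It consists of $\mathcal F_{zh}$ and at most $n+1$ valid inequalities in $h$, with integer coefficients of $O(n^3)$ bits. These inequalities depend on $a$.*

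*Proof.* Adding valid inequalities preserves the integer solutions of $\mathcal F_{zh}$, and the last two comparisons follow by inclusion. It remains to ensure the first one. We may assume $a\ne0$.

We use (Grötschel *et al.* 1988, Theorem 6.4.1). It gives a deterministic algorithm that decides whether a rational polyhedron is empty, using a separation oracle and a bound on the encoding length of each defining inequality. The algorithm runs in oracle-polynomial time.

For a rational number $v$, run this algorithm in the $(z,h)$-space and answer its queries as follows. If the query violates the relaxation of $\mathcal F_{zh}$ or the constraint $a\cdot h\ge v$, return a violated constraint. Otherwise apply Theorem 1. If an inequality is found, return it and record it in a list $\mathcal C$. If not, stop: the query proves $V_K\ge v$. All returned inequalities obey a polynomial size bound known in advance, which we give to the algorithm.

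Until we stop, the answers are correct for the empty polyhedron. So, in polynomial time, either we stop or the algorithm declares emptiness. In the second case, the same answers are also correct for the polyhedron defined by the relaxation of $\mathcal F_{zh}$, the constraint $a\cdot h\ge v$ and $\mathcal C$. This polyhedron is therefore empty. We thus obtain, for any $v$, one of the conclusions

$$
V_K\ge v\qquad\text{or}\qquad\mathrm{LP}(\mathcal F_{zh}+\mathcal C)<v. \tag{6}
$$

Both linear programs in (6) are feasible and bounded. By Cramer's rule, we can compute an integer $Q$ of polynomial size,ersion independent of $v$ and $\mathcal C$, that bounds the denominators of their optimal values.

The first conclusion holds for $v=0$. The second holds for $v=1+\sum_ja_j$ with $\mathcal C=\emptyset$. Bisection therefore yields numbers $v^-<v^+$ and a list $\mathcal C$ with
$$v^+-v^-\le Q^{-2},\qquad V_K\ge v^-,\qquad\mathrm{LP}(\mathcal F_{zh}+\mathcal C)<v^+.$$
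Distinct fractions with denominators at most $Q$ differ by at least $Q^{-2}$. Hence $V^*:=\mathrm{LP}(\mathcal F_{zh}+\mathcal C)$ satisfies $V^*\le V_K$.

Finally, delete inequalities from $\mathcal C$ as long as the optimal value remains $V^*$. If any remain, associate with each one the set of points $h$ that satisfy it, have $a\cdot h>V^*$, and lie in the projection of the relaxation of $\mathcal F_{zh}$. These sets form a minimal family of convex subsets of $\mathbb R^n$ with empty intersection. Helly's theorem gives $|\mathcal C|\le n+1$. Take $\mathcal F^K=\mathcal F_{zh}+\mathcal C$. ∎

### 4.4 Comparison of formulations

The improvement over the combined formulation can be strict, even when $G$ is a path and at most one job deviates.

**Theorem 3.** *For each integer $r\ge4$ there is such an instance, with $n=2r+2$ jobs, total weight $3r$ and optimum $2r$, on which*
$$\mathrm{LP}(\mathcal F^n)=2r\qquad\text{and}\qquad\mathrm{LP}\big(\mathcal F_{zh}+\text{(PathCov)}\big)\ge3r-3.$$

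*Proof.* Take the chain $1\prec2\prec\dots\prec n$ with $p=0$ and $M=r^2+r$. Set
$$(D_1,a_1)=(0,0),\qquad(D_j,a_j)=(1,1)\ \text{ for }1<j<n,\qquad(D_n,a_n)=(r^2,r).$$
At most one job deviates. Job $j<n$ may deviate by up to $D_{j+1}$, and job $n$ does not deviate. Since the $D_j$ are nondecreasing, $L_0(i,j)=0$ and $L_\Delta(i,j)=D_j$ for all $j\in J$ and $i\prec j$.

Setting $z_s=0$, $z_j=\sum_{i\le j}D_ih_i$ and $z_t=z_n$, we see that any $h\in[0,1]^J$ with $\sum_jD_jh_j\le M$ extends to a solution of the relaxation of $\mathcal F_{zh}$. In particular, $\{2,\dots,n-1\}$ is anchored and has weight $2r$.

Apply Proposition 2 to the full chain with $b=a$, $\kappa=r$ and $\theta=1$. Condition (2) reads $r^2+2r>M+r-1$, which holds. So $\sum_ja_j(1-h_j)\ge r$ is a (PathRound) inequality of order at most $n$, and $V_n\le2r$. By Theorem 2, both $\mathrm{LP}(\mathcal F^n)$ and the optimum equal $2r$.

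Now let $h_j=1-1/r$ for all $j$. Then $\sum_jD_jh_j=r^2+r-2\le M$. A path occurring in (PathCov) must contain job $n$ and at least $r+1$ other jobs, so all (PathCov) inequalities hold. This point has value $3r-3$. ∎

On these instances the combined relaxation certifies a non-anchored weight of at most $3$, whereas $\mathcal F^n$ certifies the true value $(n-2)/2$.

## References

A. Bazzi, S. Fiorini, S. Huang, O. Svensson, 2018, "Small Extended Formulation for Knapsack Cover Inequalities from Monotone Circuits", *Theory of Computing*, Vol. 14.

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2021, "Dominance-based linear formulation for the Anchor-Robust Project Scheduling Problem", *European Journal of Operational Research*, Vol. 295, arXiv:2106.12055.

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2023, "The Anchor-Robust Project Scheduling Problem", *Operations Research*, doi:10.1287/opre.2022.2315.

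D. Bienstock, Y. Faenza, I. Malinović, M. Mastrolilli, O. Svensson, M. Zuckerberg, 2022, "On inequalities with bounded coefficients and pitch for the min knapsack polytope", *Discrete Optimization*, Vol. 44.

R. Carr, L. Fleischer, V. Leung, C. Phillips, 2000, "Strengthening integrality gaps for capacitated network design and covering problems", *Proceedings of SODA*, pp. 106–115.

S. Fiorini, T. Huynh, S. Weltge, 2021, "Strengthening convex relaxations of 0/1-sets using Boolean formulas", *Mathematical Programming*, Vol. 190, pp. 467–482.

A. Frank, É. Tardos, 1987, "An application of simultaneous Diophantine approximation in combinatorial optimization", *Combinatorica*, Vol. 7, pp. 49–65.

M. Grötschel, L. Lovász, A. Schrijver, 1988, *Geometric Algorithms and Combinatorial Optimization*, Springer.

R. Hassin, 1992, "Approximation schemes for the restricted shortest path problem", *Mathematics of Operations Research*, Vol. 17, pp. 36–42.

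D. Klabjan, G. Nemhauser, C. Tovey, 1998, "The complexity of cover inequality separation", *Operations Research Letters*, Vol. 23, pp. 35–40.

M. Kozlov, S. Tarasov, L. Khachiyan, 1980, "The polynomial solvability of convex quadratic programming", *USSR Computational Mathematics and Mathematical Physics*, Vol. 20, pp. 223–228.

A. Pass-Lanneau, P. Bendotti, Ph. Chrétienne, P. Fouilhoux, "Mixed-Integer Programming Formulations for the Anchor-Robust Project Scheduling Problem", extended abstract.

I. Tsochantaridis, T. Joachims, T. Hofmann, Y. Altun, 2005, "Large margin methods for structured and interdependent output variables", *Journal of Machine Learning Research*, Vol. 6, pp. 1453–1484.
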